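\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{New Lower Bounds for the Shannon Capacity of $C_{15}$ and $C_{13}$ from Explicit Packings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shannon capacity $c(G)$ of a graph $G$ is the growth rate of the
independence numbers $\alpha(G^d)$ of its strong powers. It is unknown for
every odd cycle $C_p$ with $p\geq 7$. By deleting points from lattice packings
and by using translational symmetries, we construct explicit independent sets
in powers of $C_{15}$ and $C_{13}$. Combined with a product theorem of Gao, one
of them gives $c(C_{15})>7.30172$. We also prove that
$\alpha(C_{13}^4)\geq 1560$ and $c(C_{13})>6.3158$. The previously published
bounds for these three quantities are $7.30160$, $1535$ and $6.30245$.
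All the constructions can be verified by hand.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let the vertices of a graph $G$ be the input symbols of a channel, with an edge
between two symbols that the receiver may confuse. The codes of length $d$ that
can be decoded without error are the independent sets of the strong power
$G^d$. This led Shannon~\cite{S56} to the quantity
$$c(G)=\sup_{d\geq 1}\alpha(G^d)^{1/d},$$
now called the \emph{Shannon capacity} of $G$. Lov\'asz~\cite{L79} proved that
$c(C_5)=\sqrt5$. For longer odd cycles only bounds are known.

We take ${\mathbb Z}_p$ as the vertex set of $C_p$ and call two words over
${\mathbb Z}_p$ \emph{close} if they differ by $0$ or $\pm1$ in every
coordinate. An independent set in $C_p^d$ is a code in which no two distinct
words are close. Geometrically it is a packing of cubes of side $2$ in a torus
of width $p$. We write $G(d,p)=\alpha(C_p^d)$.

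The basic constructions are due to Baumert \textit{et al.}~\cite{B71}.
Mathew and \"Osterg\r{a}rd~\cite{MO} searched for packings with prescribed
symmetries and found that $G(5,7)\geq350$, $G(4,11)\geq748$, $G(4,13)\geq1534$
and $G(3,15)\geq381$, whence $c(C_7)>3.2271$ and $c(C_{15})>7.2495$.
Polak and Schrijver~\cite{PS} obtained $G(5,7)\geq367$ by rounding a lattice
packing of a slightly larger torus and repairing the result by computer.
In a similar way, de Boer, Buys and Zuiddam~\cite{BBZ} obtained
$G(4,15)\geq2842$, so that $c(C_{15})>7.30139$.

In 2026, Itty \textit{et al.}~\cite{IRCR} showed that $G(4,11)\geq766$,
$G(4,13)\geq1535$, $G(3,15)\geq383$ and $G(6,13)\geq62530$. They also found
that the product of two packings can sometimes be enlarged when a few of the
cubes are free to move. Gao~\cite{Gao} made this construction recursive, and
Buys, Polak and Zuiddam~\cite{BPZ} used the recursion to prove, among other
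bounds, that $c(C_{13})>6.30245$ and $c(C_{15})>7.30160$. Refined recursions
give $c(C_7)>3.25883$~\cite{Tandon}. As far as we are aware, such refinements
have not taken the bound for $C_{15}$ beyond $7.30164$.

Here we show that
$$c(C_{15})>7.30172,\qquad G(4,13)\geq1560,\qquad c(C_{13})>6.3158,$$
and also that $G(5,13)\geq9802$ and $G(5,15)\geq20048$. We do not improve
the known bounds for $C_7$ or $C_{11}$.

For $C_{15}$, the lattice that we start from is that of~\cite{BBZ} and the
recursion is Gao's. The new ingredient is an explicit rule for deleting and
rounding lattice points. It gives a computer-free proof that
$G(4,15)\geq2842$, and it leaves four cubes free to move in the way that the
recursion requires, where \cite{BPZ} has three. For $C_{13}$, we pass to a
quotient by translations, as was done in \cite{MO} and \cite{IRCR}. The
capacity bound comes from finding the longer cycle $C_{39}$ in such a quotient.

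Section~\ref{sec:lattice} treats $C_{15}$ and Section~\ref{sec:trans} treats
$C_{13}$. The numerical bounds are derived and tabulated in
Section~\ref{sec:results}, and one packing is displayed in the Appendix.

\section{Deleting Points from a Lattice Packing}
\label{sec:lattice}

We use Gao's theorem as formulated in \cite[Section 2]{BPZ}. Write $N[\,\cdot\,]$
for closed neighborhoods. A \emph{valid tuple} $(I,S,f_0,f_1,X)$ for a graph $G$
consists of independent sets $I$ and $X$, a subset $S\subseteq I$, and maps
$f_0,f_1\colon S\to V(G)$ with the following properties.
\begin{enumerate}
\item For every $s\in S$, exactly one of $f_0(s)$ and $f_1(s)$ equals $s$, and
$N[f_i(s)]\cap I=\{s\}$ for $i=0,1$.
\item The sets $f_0(S)$ and $f_1(S)$ are independent.
\item $X\cap N[f_0(S)]\cap N[f_1(S)]=\emptyset$.
\end{enumerate}
The \emph{profile} of the tuple is
$\bigl(|I|,\,|S|,\,|X|,\,|X\setminus(N[f_0(S)]\cup N[f_1(S)])|\bigr)$.

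\begin{thm}[Gao~\cite{Gao}; see \cite{BPZ}, Theorem 1]
\label{thm:gao}
If $G$ has a valid tuple with profile $(a,b,c,d)$, then $G\boxtimes G$ has a
valid tuple with profile
$$\bigl((a-b)^2+2bc,\ 2bd,\ c^2,\ d^2+(c-d)^2\bigr).$$
\end{thm}

The bound for $C_{15}$ in \cite{BPZ} rests on a tuple with profile
$(2842,3,2842,2833)$. The rest of this section proves the following.

\begin{thm}
\label{thm:tuple}
The graph $C_{15}^4$ has a valid tuple with profile $(2842,4,2842,2833)$.
\end{thm}

Let $M=2873=13^2\cdot17$ and $m=(m_1,m_2,m_3,m_4)=(-383,1,75,120)$. We have
$2M=15\cdot383+1$, so $15m\equiv(1,15,1125,-1073)\pmod M$. Up to the order and
signs of the coordinates, the multiples of $m$ form the orbit used
in~\cite{BBZ}. We shall delete a set $R$ of $31$ elements from ${\mathbb Z}_M$.
For each remaining $n$ we choose integers $\varphi_i(n)\equiv m_in\pmod M$ and
form the word
\begin{equation}
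\label{eq:word}
x(n)=-2\bigl(\varphi_1(n),\varphi_2(n),\varphi_3(n),\varphi_4(n)\bigr)\bmod 15 .
\end{equation}
Adding $M$ to $\varphi_i(n)$ decreases $x_i(n)$ by $1$.

Define $\lambda_a$ for $-7\leq a\leq23$ by Table~\ref{tab:deleted}, and for all
integers $a$ by $\lambda_{a+31}=\lambda_a+15$. Put
$$r_a=a+381\lambda_a\bmod M,\qquad t_3(a)=75a-155\lambda_a,\qquad
t_4(a)=120a-248\lambda_a .$$
These three functions have period $31$, and $t_i(a)\equiv m_ir_a\pmod M$ for
$i=3,4$. Let $R$ be the set of the $31$ residues $r_a$.

\begin{table}[htbp]
\centering
\caption{The deleted points}
\label{tab:deleted}
\medskip
\begin{tabular}{ccccc}\hline
$a$&$\lambda_a$&$r_a$&$t_3(a)$&$t_4(a)$\\\hline
$-7,\ldots,7$&$0$&$-7,\ldots,7$&$-525,\ldots,525$&$-840,\ldots,840$\\
$8$&$5$&$-960$&$-175$&$-280$\\
$9,10,11$&$7$&$-197,-196,-195$&$-410,-335,-260$&$-656,-536,-416$\\
$12,\ldots,22$&$9$&$568,\ldots,578$&$-495,\ldots,255$&$-792,\ldots,408$\\
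$23$&$10$&$960$&$175$&$280$\\\hline
\end{tabular}
\end{table}

For $i=3,4$ we have $t_i(a)\equiv m_ia\pmod{31}$, so the $31$ values of $t_i$
lie in different residue classes modulo $31$. Let
$$U_i=\{t_i(a)+31k:\ a\in{\mathbb Z},\ k\geq0\}.$$
For $n\in{\mathbb Z}_M\setminus R$, the representatives are chosen as follows.
\begin{itemize}
\item Let $j\in\{1,\ldots,M-1\}$ satisfy $n\equiv15j\pmod M$. Then
$\varphi_1(n)=j-M$ if $j-M\in\{-63,\ldots,-59\}\cup\{-12\}$,
$\varphi_1(n)=j+M$ if $17\leq j\leq37$, and $\varphi_1(n)=j$ otherwise.
\item $\varphi_2(n)$ is the representative of $n$ in $\{8,\ldots,M-8\}$.
\item For $i=3,4$, $\varphi_i(n)$ is the least element of $U_i$ that is
congruent to $m_in$ modulo $M$.
\end{itemize}
Let $P=\{-885,-180,240,945\}$. On $P$, the function $\varphi_1$ takes the values
$-59$, $-12$, $16$ and $63$. A \emph{variant} of the construction is obtained by
adding $M$ to $\varphi_1(n)$ for all $n$ in some subset of $P$. In each of the
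$16$ variants,
\begin{equation}
\label{eq:range}
\begin{gathered}
-63\leq\varphi_1\leq M+63,\qquad 8\leq\varphi_2\leq M-8,\\
-525\leq\varphi_3\leq M+525,\qquad -840\leq\varphi_4\leq M+840 .
\end{gathered}
\end{equation}

Consider distinct $n,n'\in{\mathbb Z}_M\setminus R$, and let $\varepsilon_i$ be
integers with $\varepsilon_i\equiv x_i(n')-x_i(n)\pmod{15}$. Since
$M\equiv8\pmod{15}$, it follows from (\ref{eq:word}) that the equations
\begin{equation}
\label{eq:w}
15w_i=M\varepsilon_i+\varphi_i(n')-\varphi_i(n)
\end{equation}
define a vector $w\in{\mathbb Z}^4$. It satisfies $15w\equiv(n'-n)m\pmod M$.

\begin{lem}
\label{lem:mono}
Suppose that $w_3=381+5a$ or $w_3=427+5a$ for an integer $a\geq0$. Then
$\varepsilon_3\geq2$. Likewise, if $w_4=381+8a$ or $w_4=416+8a$ with $a\geq0$,
then $\varepsilon_4\geq2$.
\end{lem}

\begin{proof}
The sequence $\lambda_a$ is nondecreasing, so $t_i(a+1)\leq t_i(a)+m_i$ for
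$i=3,4$. The two sides are congruent modulo $31$. Hence $U_i$ is closed under
adding $m_i$, as well as under adding $31$. Table~\ref{tab:deleted} also shows
that $\lambda_{a+16}-\lambda_a\geq6$ for all $a$. Therefore
$t_4(a+16)\leq t_4(a)+432$. As $16\cdot120\equiv525\pmod{31}$, the set $U_4$ is
closed under adding $525$.

In the four cases of the lemma, $15w_i=2M-31+\sigma$, where $\sigma$ is
$$75a,\qquad 75(a+3)+15\cdot31,\qquad 120a,\qquad 120a+525,$$
respectively. In each case $U_i+\sigma\subseteq U_i$. Since $n\notin R$ and
$m_i$ is coprime to $M$, the number $\varphi_i(n)$ is not a value of $t_i$. So
$\varphi_i(n)-31\in U_i$, and hence $\varphi_i(n)-31+\sigma\in U_i$. This last
number is congruent to $m_in'$ modulo $M$. By minimality,
$\varphi_i(n')\leq\varphi_i(n)-31+\sigma$, and (\ref{eq:w}) gives
$M\varepsilon_i\geq2M$.
\end{proof}

\begin{lem}
\label{lem:list}
If $\varepsilon_2,\varepsilon_3,\varepsilon_4\in\{0,\pm1\}$ and $|w_1|\leq583$,
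then, up to a common change of sign, $w_1$ and $n'-n\in{\mathbb Z}_M$ form one
of the columns of
$$\begin{array}{c|rrrrrrrr}
w_1&-217&-383&-391&-388&-396&-557&-554&-562\\
n'-n&16&15&-1785&-1110&-37&-1786&-1111&-38
\end{array}.$$
\end{lem}

\begin{proof}
By (\ref{eq:range}) and (\ref{eq:w}), we have $|w_2|\leq382$, $|w_3|\leq453$
and $|w_4|\leq495$. Let
$$A=\begin{pmatrix}-7&-3&1&1\\1&-7&2&2\\2&1&7&2\\2&1&-1&7\end{pmatrix},\qquad
V=\begin{pmatrix}-383&166&8&5\\1&-383&120&75\\75&5&381&-121\\120&8&35&381
\end{pmatrix}.$$
Then $AV$ is $M$ times the identity matrix, and the first column of $V$ is $m$.
Thus $Am\equiv0$ and $Aw\equiv0\pmod M$, so $w=Vz$ for the integer vector
$z=Aw/M$. Moreover,
\begin{equation}
\label{eq:diff}
n'-n\equiv15w_2\equiv15z_1+z_2+1800z_3+1125z_4\pmod M,
\end{equation}
and in particular $z\neq0$.

The last three entries of $Aw$ have absolute values at most $5153$, $5709$ and
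$5466$, all less than $2M$. So $z_2,z_3,z_4\in\{0,\pm1\}$. If $|z_1|\geq2$, then
$|w_1|\geq766-179>583$. So $z_1\in\{0,\pm1\}$ too. With $a=15z_1+z_2$, we have
$$w_3=5a+381z_3-121z_4,\qquad w_4=8a+35z_3+381z_4 .$$
Interchanging $n$ and $n'$ changes the sign of $z$, so three cases suffice.

If $(z_3,z_4)=(0,0)$, then $|w_2|\leq382$ forces $(z_1,z_2)=\pm(1,1)$ or
$\pm(1,0)$. These give the first two columns.

If $(z_3,z_4)=(1,-1)$, then $z_2=-1$ would give $w_2\geq427$. Hence $a\geq-15$
and $w_3=427+5(a+15)$, contrary to Lemma~\ref{lem:mono}.

If $(z_3,z_4)$ is $(1,0)$, $(0,1)$ or $(1,1)$, then $z_2=-1$ would give
$w_2\geq457$, and Lemma~\ref{lem:mono} shows that $a<0$. Hence $z_1=-1$ and
$z_2\in\{0,1\}$. By (\ref{eq:diff}), these six vectors $z$ give the negatives of
the last six columns.
\end{proof}

\begin{lem}
\label{lem:indep}
In every variant, the words $x(n)$ with $n\in{\mathbb Z}_M\setminus R$ are
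distinct and form an independent set of size $2842$ in $C_{15}^4$.
\end{lem}

\begin{proof}
Suppose that $n\neq n'$ and that $\varepsilon_i\in\{0,\pm1\}$ for all $i$. Then
$|w_1|\leq391$ by (\ref{eq:range}) and (\ref{eq:w}). By Lemma~\ref{lem:list}, we
may assume that $w_1$ is $-217$, $-383$, $-388$ or $-391$.

If $w_1=-217$, then $n'-n\equiv16$. From $15w_2\equiv16\pmod M$ and
$|w_2|\leq382$ we get $w_2=-382$. Then (\ref{eq:w}) forces $\varphi_2(n)=M-8$
and $\varphi_2(n')=8$. But $\varphi_1(-8)=191$ and $\varphi_1(8)=2682$, so
$M\varepsilon_1=-3255-2491=-2M$. This is a contradiction.

In the other three cases, (\ref{eq:range}) and (\ref{eq:w}) force
$\varepsilon_1=-1$, and $\varphi_1(n)-\varphi_1(n')$ equals $M-1$, $M+74$ or
$M+119$. So $\varphi_1(n')\leq64$ and $\varphi_1(n)\geq M-64$. The residues $15j$
with $j=-64,-13,0,38,64$ belong to $R$. Therefore $\varphi_1(n')\in L$ and
$\varphi_1(n)-M\in L'$, where, as sets of integers,
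\begin{align*}
L&=[-63,-59]\cup\{-12\}\cup[1,16]\cup[39,63],\\
L'&=[-59,-14]\cup[-12,-1]\cup[16,37]\cup\{63\}.
\end{align*}
None of the sets $L-1$, $L+74$ and $L+119$ meets $L'$, which is again a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuple}]
From now on $x$ refers to the unmodified construction. Let $e=(1,0,0,0)$, let
$I$ be the set of all the words $x(n)$, and put
$$S=x(P),\qquad f_0(s)=s,\qquad f_1(s)=s-e,\qquad X=I+e .$$
The four words of $S$ are
$$(13,14,7,8),\quad(9,14,10,7),\quad(13,0,6,10),\quad(9,0,9,9).$$
The variants are obtained from $I$ by replacing some of the words $s\in S$ by
$s-e$. Lemma~\ref{lem:indep} therefore shows that $I$ and $X$ are independent
and that properties 1 and 2 hold.

For $y\in I$ and $s\in S$, the word $y+e$ is close to $s$ exactly when $y$ is
close to $s-e$, that is, when $y=s$. Hence $X\cap N[f_0(S)]=S+e$. Similarly,
$X\cap N[f_1(S)]=W+e$, where $W$ consists of the words of $I$ that are close to
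$s-2e$ for some $s\in S$. It remains to show that $|W|=5$ and
$W\cap S=\emptyset$.

Let $n\in P$, and suppose that $x(n')$ is close to $x(n)-2e$. Then $n'\neq n$,
so $x(n')$ is not close to $x(n)-e$. We may thus take $\varepsilon_1=-3$ and
$\varepsilon_2,\varepsilon_3,\varepsilon_4\in\{0,\pm1\}$. Since
$-126\leq\varphi_1(n')-\varphi_1(n)\leq M+96$, equation (\ref{eq:w}) gives
$-583\leq w_1\leq-377$. By Lemma~\ref{lem:list}, there are seven possibilities
for $n'-n$. Table~\ref{tab:nbrs} lists the last two coordinates of all the
candidates. To check an entry, take the residue $u$ of $m_in'$ modulo $M$ with
least absolute value. Then $\varphi_i(n')=u$ if $u\in U_i$, and
$\varphi_i(n')=u+M$ otherwise.

\begin{table}[htbp]
\centering
\caption{The pairs $(x_3(n'),x_4(n'))$}
\label{tab:nbrs}
\medskip
\begin{tabular}{r|cccc}\hline
$n'-n$&$n=-885$&$n=-180$&$n=240$&$n=945$\\\hline
$0$&$(7,8)$&$(10,7)$&$(6,10)$&$(9,9)$\\\hline
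$15$&$(7,8)^*$&$(10,8)^*$&$(6,10)^*$&$n'\in R$\\
$-1785$&$(5,8)$&$(8,7)$&$(4,10)$&$(8,9)^*$\\
$-1786$&$(5,8)$&$(8,7)$&$(4,10)$&$(7,9)$\\
$-1110$&$(8,6)$&$(11,6)^*$&$(7,8)$&$(10,8)^*$\\
$-1111$&$(8,6)$&$(11,5)$&$(7,8)$&$(10,7)$\\
$-37$&$(6,6)$&$(9,5)$&$(5,8)$&$(8,7)$\\
$-38$&$(6,6)$&$(9,5)$&$(5,8)$&$(8,7)$\\\hline
\end{tabular}
\end{table}

Only the six starred entries are close to the pair at the top of their column.
Two of them belong to the same $n'=-165$. The five values
$n'=-870$, $-165$, $-1290$, $255$, $-840$ give the words
$$(10,14,7,8),\ \ (6,14,10,8),\ \ (6,14,11,6),\ \ (10,0,6,10),\ \ (6,14,8,9).$$
Each of these lies in $W$, and none lies in $S$. So property 3 holds, and the
last entry of the profile is $2842-4-5=2833$.
\end{proof}

\section{Packings with Translational Symmetries}
\label{sec:trans}

Let $E$ be the graph on ${\mathbb Z}_{13}$ in which two distinct vertices are
adjacent when their circular distance is at most $3$. It is the quotient of
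$C_{13}^2$ by the translation $(-2,1)$. The following lemma is a case of the
standard lifting from a quotient; compare \cite[Section 3.3]{IRCR}.

\begin{lem}
\label{lem:lift}
For $r\geq1$ and $s\geq0$, we have
$G(2r+s,13)\geq13^r\alpha(E^r\boxtimes C_{13}^s)$.
\end{lem}

\begin{proof}
Apply the map $(u,v)\mapsto u+2v$ to $r$ disjoint pairs of coordinates. Each
fiber of the resulting map has $13^r$ elements. If
$\varepsilon,\varepsilon'\in\{0,\pm1\}$, then $|\varepsilon+2\varepsilon'|\leq3$,
and $\varepsilon+2\varepsilon'=0$ only when $\varepsilon=\varepsilon'=0$. So
distinct close words are sent to distinct adjacent vertices. The preimage of an
independent set is therefore independent.
\end{proof}

A \emph{cohomomorphism} is a map between graphs that sends distinct nonadjacent
vertices to distinct nonadjacent vertices. Compositions and strong products of
cohomomorphisms are cohomomorphisms, and the independence number of the target
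is at least that of the domain.

\begin{thm}
\label{thm:cover}
For $n\geq13$ there is a cohomomorphism $C_{3n}\to E\boxtimes C_n$.
Consequently,
$$G(3d,13)\geq13^d\,G(d,39)\qquad\mbox{for all }d\geq1 .$$
\end{thm}

\begin{proof}
Send $j\in{\mathbb Z}_{3n}$ to
$\bigl(\lfloor13j/(3n)\rfloor\bmod13,\ j\bmod n\bigr)$. This does not depend on
the integer representing $j$. Two distinct nonadjacent vertices may be written
as $j$ and $j+\delta$ with $2\leq\delta\leq3n-2$. If their images are equal or
adjacent in the second coordinate, then $\delta\equiv0,\pm1\pmod n$, and so
$n-1\leq\delta\leq2n+1$. Since $n\geq13$, this gives
$4\leq13\delta/(3n)\leq9$. The first coordinates then differ by one of
$4,\ldots,9$, and so they are distinct and nonadjacent in $E$.

For the second claim, take $n=13$, form the $d$th power of the map, and apply
Lemma~\ref{lem:lift} with $r=s=d$.
\end{proof}

For $d=2$, Theorem~\ref{thm:cover} and the value $G(2,39)=370$ from \cite{B71}
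recover the bound $G(6,13)\geq62530$, which was found in \cite{IRCR} by local
search. We do better with $d=5$. The code needed for this comes from two
constructions of Baumert \textit{et al.}~\cite{B71}, a linear code and an
expansion of the torus. We include the short proof.

\begin{lem}
\label{lem:39}
$G(5,39)\geq(39^5+3^5)/33=2734074$.
\end{lem}

\begin{proof}
Define $\psi\colon{\mathbb Z}_{39}\to{\mathbb Z}_{33}$ by $\psi(y)=y\bmod2$ for
$0\leq y\leq5$ and $\psi(y)=y-6$ for $6\leq y\leq38$. The images of adjacent
vertices differ by $\pm1$. Consider the words $y$ with
$$\psi(y_1)+2\psi(y_2)+4\psi(y_3)+8\psi(y_4)+16\psi(y_5)\equiv0\pmod{33}.$$
Two distinct close words of this kind would give a nonzero vector
$\varepsilon\in\{0,\pm1\}^5$ with $\sum2^{i-1}\varepsilon_i\equiv0\pmod{33}$.
That sum is nonzero and has absolute value at most $31$. So the words form an
independent set.

The residues $0$ and $1$ have $1+3$ preimages under $\psi$, and all others have
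one. The size of the code is therefore $\sum_T3^{|T|}n_T$, where $T$ runs over
the subsets of $\{1,\ldots,5\}$ and $n_T$ counts the solutions
$u\in{\mathbb Z}_{33}^5$ of $\sum2^{i-1}u_i=0$ with $u_i\in\{0,1\}$ for all
$i\in T$. We have $n_T=2^{|T|}33^{4-|T|}$ for $|T|\leq4$, and $n_T=1$ for
$|T|=5$. The total is $(39^5-6^5)/33+3^5=2734074$.
\end{proof}

\section{Results}
\label{sec:results}

\begin{thm}
\label{thm:c15}
$c(C_{15})>7.30172$.
\end{thm}

\begin{proof}
Start from Theorem~\ref{thm:tuple} and apply Theorem~\ref{thm:gao} $k$ times.
This gives a valid tuple for the $(4\cdot2^k)$th power of $C_{15}$, with a
profile $(a_k,b_k,c_k,d_k)$ in which $c_k=2842^{2^k}$. Each step multiplies both
$b_k$ and $c_k-d_k$ by $2d_k$, so $c_k-d_k=\frac94b_k$ throughout. The numbers
$\tau_k=b_k/c_k$ and $\eta_k=a_k/c_k-1$ therefore satisfy $\tau_0=4/2842$,
$\eta_0=0$ and
$$\tau_{k+1}=2\tau_k-\tfrac92\tau_k^2,\qquad
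\eta_{k+1}=2\eta_k+(\tau_k-\eta_k)^2 .$$
Some of their values, truncated, are
$$\begin{array}{c|ccccc}
k&2&4&6&8&9\\\hline
\tau_k&0.00557657&0.0214806&0.0742476&0.178531&0.213632\\
\eta_k&0.00001182&0.0002293&0.0034184&0.036214&0.092683
\end{array}.$$
One more step gives $\eta_{10}>0.1999$. Since $\ln1.1999>0.182$,
$$c(C_{15})^4\geq2842\,(1+\eta_{10})^{1/1024}
>2842\Bigl(1+\frac{0.182}{1024}\Bigr)>2842.505>7.30172^4 .\qedhere$$
\end{proof}

\begin{thm}
\label{thm:c13}
We have $G(4,13)\geq1560$, $G(5,13)\geq9802$, $G(5,15)\geq20048$ and
$c(C_{13})>6.3158$.
\end{thm}

\begin{proof}
The Appendix gives an independent set of size $120$ in $E\boxtimes C_{13}^2$.
By Lemma~\ref{lem:lift}, $G(4,13)\geq13\cdot120=1560$.

Theorem~\ref{thm:cover}, used with $n=39$ and then with $n=13$, gives a
cohomomorphism $C_{117}\to E^2\boxtimes C_{13}$. As $\alpha(C_{117})=58$,
Lemma~\ref{lem:lift} gives $G(5,13)\geq169\cdot58=9802$. The inequality
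$$G(d,p)\geq1+G(d,p-2)\,\frac{p^d-2^d}{(p-2)^d}$$
for odd $p$, from \cite[Corollary 2]{B71}, then shows that $G(5,15)>20047$.

Finally, Theorem~\ref{thm:cover} and Lemma~\ref{lem:39} give
$G(15,13)\geq13^5\cdot2734074$. Since $2734074>19.38^5$, we obtain
$c(C_{13})^3>13\cdot19.38=251.94>6.3158^3$.
\end{proof}

Table~\ref{tab:bounds} compares these bounds with the best published ones known
to us. The upper bounds are those collected in~\cite{MO}. For the two
capacities they come from the $\vartheta$-function of Lov\'asz~\cite{L79}.

\begin{table}[htbp]
\centering
\caption{Bounds for $C_{13}$ and $C_{15}$}
\label{tab:bounds}
\medskip
\begin{tabular}{cccc}\hline
&Earlier lower bound&New lower bound&Upper bound\\\hline
$c(C_{15})$&$7.30160^a$&$7.30172^e$&$7.4172$\\
$c(C_{13})$&$6.30245^a$&$6.3158^f$&$6.4042$\\
$G(4,13)$&$1535^b$&$1560^f$&$1605$\\
$G(5,13)$&$9633^c$&$9802^f$&$10432$\\
$G(5,15)$&$19946^d$&$20048^f$&$21937$\\\hline
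\end{tabular}

\bigskip
\begin{tabular}{ll}
\multicolumn{2}{l}{Key to Table~\ref{tab:bounds}.}\\
$^a$&Buys, Polak and Zuiddam~\cite{BPZ}\\
$^b$&Itty \textit{et al.}~\cite{IRCR}\\
$^c$&Product construction, see \cite{MO}\\
$^d$&Zhai \textit{et al.}~\cite{Zhai}, as reported in \cite{IRCR}\\
$^e$&Theorem~\ref{thm:c15}\\
$^f$&Theorem~\ref{thm:c13}
\end{tabular}
\end{table}

\section*{Appendix}

\subsection*{$G(4,13)\geq1560$:}

The array below describes a subset of $E\boxtimes C_{13}^2$. An entry $z$ in
column $x$ and row $y$ stands for the vertex $(z,x,y)$. Rows $1$, $5$ and $9$
have ten entries and the other rows have nine, which makes $120$ in all.

\begin{center}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{r|*{13}{c}}
$y\backslash x$&0&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
0&4&0&4&12&3&11&--&11&--&10&--&9&--\\
1&8&--&8&--&7&--&2,6&--&2,6&--&1,5&--&0\\
2&--&3,12&--&3,12&--&11&--&10&--&10&--&9&4\\
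3&--&7&--&7&--&2,6&--&1,5&--&1,5&--&0&--\\
4&3&11&2&11&--&10&--&9&--&9&--&4,8&--\\
5&7&--&6&--&2,6&--&1,5&--&0,4&--&0&--&12\\
6&--&2,11&--&10&--&10&--&9&--&8&4&8&3\\
7&--&6&--&1,5&--&1,5&--&0,4&--&12&--&12&--\\
8&2&10&--&9&--&9&--&8&--&3,7&--&3,7&--\\
9&6&--&1,5&--&0,4&--&0,4&--&12&--&11&--&11\\
10&--&10&--&9&--&8&--&8&3&7&2&6&2\\
11&--&1,5&--&0,4&--&3,12&--&12&--&11&--&10&--\\
12&--&9&--&8&--&7&--&3,7&--&2,6&--&1,5&--
\end{tabular}
\end{center}

In every $2\times2$ block of cells, including the blocks that wrap around the
edges, any two entries have circular distance at least $4$ in
${\mathbb Z}_{13}$. This is precisely the condition for the set to be
independent. The corresponding code in $C_{13}^4$ consists of the $1560$ words
$(z-2v,v,x,y)$ with $v\in{\mathbb Z}_{13}$.

The array was obtained in the manner of Section~\ref{sec:lattice}, by rounding
the points $j(-7,19,2)$, $j\in{\mathbb Z}_{127}$, after deleting the seven with
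$j=0,20,\ldots,120$. The verification above does not depend on this.

\end{document}
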